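# Long cycles in the posterior matching of a point process to its noisy observation

Claude

*Autonomous unpublished manuscript*

SUMMARY

A point pattern on a large $d$-dimensional torus is observed after independent isotropic Gaussian displacements of size $\sigma$, and the labels are lost. We study the posterior distribution of the matching, given both patterns. The prior may be a Poisson, Strauss or hard core process, or any locally stable process of finite range whose activity is bounded away from zero. Without thinning and ghost points, a posterior sample differs from the true matching along cycles. We prove that these cycles undergo a phase transition in every dimension $d\ge2$, and not in dimension one. For small $\sigma$ the probability that two points share a cycle decays exponentially with their distance. For large $\sigma$ in the plane it lies between two powers of the distance, both with exponents of order $\sigma^{-2}$. For large $\sigma$ and $d\ge3$ it is within $O(\sigma^{-d})$ of $1/2$ at all distances. When thinning and ghost points are rare, long alternating paths or cycles persist at large $\sigma$ for $d\ge2$, up to a distance which diverges as the two rates tend to zero.

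*Some key words:* Bayesian inference; Double dimer model; Group synchronization; Kosterlitz–Thouless transition; Planted matching; Point process.

## 1. INTRODUCTION

When trees are mapped from the air, or particles are followed between two frames, nothing in the data says which object produced which measurement. Lund & Rudemo (2000) describe such data by thinning, displacement and the addition of ghost points, and obtain the likelihood as a sum over matchings. Lund & Thönnes (2000) attach the matching to the true points as marks and simulate points and marks jointly. One of their reasons is that the law of the marks given the locations has no closed form.

That conditional law is the subject of this paper. It is the posterior distribution which arises whenever true and observed positions are both available, as in a training set. We ask whether its ambiguity is local. Reassigning one point takes an observation away from a second point, which must be reassigned in turn. Can such a chain of corrections cross the whole window, although each point has moved only a short distance?

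The question has been studied mostly in mean-field models with independent edge weights. There a transition was predicted by Chertkov et al. (2010) and established by Moharrami et al. (2021) and Ding et al. (2023). For Euclidean data, Kunisky & Niles-Weed (2022) estimate the number of errors of the maximum likelihood matching. Fan et al. (2026) study local approximations to the posterior on the line and leave higher dimensions open. The closest results on long-range behaviour concern lattices. Peres & Sly (2014) show that for $d\ge3$ the deletion of one point from a strongly perturbed lattice cannot be detected with certainty. Quitmann & Taggi (2023) find macroscopic cycles in the superposition of two uniform dimer coverings for $d\ge3$. They use reflection positivity, which an irregular point pattern does not have. To our knowledge, long cycles have not been established for the Euclidean matching posterior in any fixed dimension.

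We determine the behaviour at small and at large noise in every dimension, on a torus and for the priors in Section 2·2. Without thinning and ghost points, let $\tau$ be the probability that true points at $a$ and $b$ share a cycle, and put $r=1+|a-b|/\sigma$. Theorem 1 gives the following bounds, uniformly in the size of the torus.

| | small $\sigma$ | large $\sigma$ |
|---|---|---|
| $d=1$ | exponential decay | exponential decay |
| $d=2$ | exponential decay | $c\,r^{-C/\sigma^2}\le\tau\le C\,r^{-c/\sigma^2}$ |
| $d\ge3$ | exponential decay | $\frac12-C\sigma^{-d}\le\tau\le\frac12$ |

Thus the planar posterior has a transition of Kosterlitz–Thouless type, from exponential to algebraic decay. For $d\ge3$ and large $\sigma$, one cycle typically contains a positive fraction of all points (Theorem 2). Theorem 3 treats rare thinning and ghost points.

The lower bounds have three steps. A switching identity expresses $\tau$ through likelihood ratios for moving a true point from $a$ to $b$. A Fourier inequality then shows that this move is hard to detect whenever a dual problem, the estimation of a phase difference on a grid, is easy. Finally we solve the dual problem. For $d\ge3$ we follow Abbe et al. (2018); see also Garban & Spencer (2022). In the plane we construct a multiscale estimator with algebraically decaying correlation. Its guiding idea, that charges form neutral groups scale by scale, is due to Fröhlich & Spencer (1981), but we use none of their estimates.

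Section 2 describes the model and Section 3 the switching identity. Upper bounds are proved in Section 4. Section 5 contains the reduction to phases, which are estimated in Section 6. The theorems are stated and proved in Section 7.

## 2. THE POSTERIOR MODEL

### 2·1 *The degradation model*

The window is $\mathbb T=\mathbb R^d/L\mathbb Z^d$ with $L\ge100\sigma$, and $|\cdot|$ is the distance on $\mathbb T$. The observation $Y$ is obtained from the true pattern $X$ by three independent operations.

1. *Thinning:* each point is retained with probability $p\in[1/2,1]$.
2. *Displacement:* each retained point is moved by an independent $N(0,\sigma^2I)$ vector, whose density on $\mathbb T$ is denoted by $k$.
3. *Superposition:* a Poisson process of ghost points with intensity $\alpha\in[0,1]$ is added.

There is no censoring on a torus. We call the model *pure* if $p=1$ and $\alpha=0$.

### 2·2 *The prior model*

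The prior has a density $f$ with respect to the unit rate Poisson process. We assume that, for positive constants $\lambda_*,\lambda^*,R$,

$$
\begin{aligned}
f(x\cup\{\xi\})&\le\lambda^*f(x)&&\text{always},\\
f(x\cup\{\xi\})&\ge\lambda_*f(x)&&\text{if no point of $x$ is closer than $R$ to $\xi$}.
\end{aligned}\tag{1}
$$

This covers Poisson, Strauss and hard core processes at every activity. It covers the logistic interaction of Lund & Thönnes (2000) if that is cut off at a finite range. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $d,\lambda_*,\lambda^*,R$.

For a finite set $W$ with $f(W)>0$, let $P^W$ be the law of the model given that $X$ contains $W$. Under $P^W$ we have $X=W\cup X_0$, where $X_0$ has density proportional to $f(W\cup\cdot)$.

LEMMA 1. *Under $P^W$ the following hold.*

1. *The correlation function of $X_0$ of order $m$ is at most $(\lambda^*)^m$.*
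2. *Take disjoint cubes of side $2R+1$ which avoid $W$. They can be declared open independently, with probability $p_0=\lambda_*/(1+\lambda_*)$, in such a way that every open cube meets $X_0$.*

*Proof* The first statement follows by iterating the upper bound in (1). For the second, condition on the pattern outside one cube. The configurations with a single point, placed in the central unit cube, have total weight at least $\lambda_*$ times that of the empty configuration. The cube is therefore occupied with conditional probability at least $p_0$. Now couple the cubes one at a time. □

### 2·3 *The matching and its cycles*

Let $S$ be the true matching between $X$ and $Y$. Let $S'$ be a conditionally independent draw from the law of $S$ given $(X,Y)$. Their superposition is a multigraph on $X\cup Y$ with degrees at most two. Its components are paths and cycles, where isolated vertices count as paths and doubled edges as cycles. The pure model has only cycles.

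Write $\mathcal C(a)$ for the component of a true point $a$. Whenever $f(\{a,b\})>0$, put

$$
\tau(a,b)=P^{\{a,b\}}\{b\in\mathcal C(a)\},\qquad r=1+|a-b|/\sigma .
$$

## 3. CYCLES AND LIKELIHOOD RATIOS

Fix $W$, and let $\mathbf a=(a_1,\dots,a_q)$ be any list of locations, possibly with repetitions. Let $Q_{\mathbf a}$ be the law of $(X_0,Y)$ when $Y$ consists of the degradation of $X_0$ and one independently displaced copy of each entry of $\mathbf a$. With respect to a measure that does not depend on $\mathbf a$, its density is (Lund & Rudemo, 2000)

$$
Z(\mathbf a)=\sum_s \mathrm{wt}(s),\qquad 
\mathrm{wt}(s)=p^{n_1}(1-p)^{n_2}\alpha^{n_3}\prod_{(x,y)\in s}k(y-x).
$$

The sum runs over the matchings with $Y$ in which every entry of $\mathbf a$ is matched. Here $n_1$ and $n_2$ count the matched and unmatched points of $X_0$, and $n_3$ counts the unmatched points of $Y$.

We use the affinity $\mathcal B(Q,Q')=\int(dQ\,dQ')^{1/2}$ and the Hellinger metric $H=(1-\mathcal B)^{1/2}$. Applying the same Markov kernel to both laws cannot decrease $\mathcal B$. For $W=\{a,b\}$ put

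$$
\mathcal B_1=\mathcal B(Q_a,Q_b),\qquad \mathcal B_2=\mathcal B(Q_{a,a},Q_{b,b}).
$$

The next lemma is a superposition argument of the kind familiar from Heilmann & Lieb (1972).

LEMMA 2.

1. *In the pure model let $|W|=2l$. Given $(X,Y)$, the probability that every cycle contains an even number of points of $W$ is*
$$
4^{-l}\sum_{I\subset W,\ |I|=l}\frac{Z(I,I)\,Z(W\setminus I,W\setminus I)}{Z(W)^2},\tag{2}
$$
*where $(I,I)$ lists every point of $I$ twice.*
2. *In the pure model, $\frac12\mathcal B_2^2\le\tau(a,b)\le\frac12\mathcal B_2$.*
3. *For general $p$ and $\alpha$,*
$$
P^{\{a,b\}}\{\mathcal C(a)\text{ is a path or contains }b\}\ge\tfrac12p^4\mathcal B_2^2 .
$$

*Proof* Expand a product of two factors $Z$ into pairs of matchings. Colour the first matching red and the second blue, and identify repeated entries. The product of the two weights depends only on the resulting uncoloured multigraph $\Gamma$.

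1. Here $\Gamma$ is a union of even cycles. Let $\kappa$ be the number of those that are not doubled edges. In $Z(W)^2$ the colour changes at every vertex, which gives $2^\kappa$ colourings.

   In the sum of numerators, the colour changes exactly at the vertices outside $W$, and $I$ is the red part of $W$. Counting red edges shows that $|I|=l$ automatically. Such colourings exist if and only if each cycle meets $W$ evenly, and then there are again $2^\kappa$ of them. Each arises from $4^l$ pairs, because the two copies of each point of $W$ can be interchanged. This proves (2).

2. With $l=1$ we get $\tau=\frac12\int Z(a,a)Z(b,b)/Z(a,b)$. The lower bound is the Cauchy–Schwarz inequality. For the upper bound, each $Z$ is a permanent. Alexandrov's inequality (see van Lint, 1981) states that
$$
\mathrm{per}(u,v,M)^2\ge\mathrm{per}(u,u,M)\,\mathrm{per}(v,v,M)
$$
for nonnegative rows $u,v$ and nonnegative remaining rows $M$. Hence $Z(a,b)\ge\{Z(a,a)Z(b,b)\}^{1/2}$.

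3. In $Z(a,a)Z(b,b)$ both edges at $a$ are red and both edges at $b$ are blue. By parity, neither point can lie on a cycle which avoids the other. The components containing $a$ or $b$ have at most one admissible colouring, which is counted four times. In $Z(a,b)^2$ they have at least two colourings. The other components contribute equally to both products. Thus $Z(a,a)Z(b,b)$ is at most twice the part of $Z(a,b)^2$ on which the stated event occurs.

   Let $Z_*$ be the density of $(X_0,Y)$ under $P^{\{a,b\}}$. Retaining $a$ and $b$ in both matchings gives a factor $p^4$. The probability is therefore at least $\frac12p^4\int Z(a,a)Z(b,b)/Z_*$, and Cauchy–Schwarz applies again. □

## 4. UPPER BOUNDS

### 4·1 *Small displacements*

We first adapt the Bhattacharyya count of alternating cycles, which is standard in planted matching (Ding et al., 2023).

LEMMA 3. *Suppose $\lambda^*(8\pi\sigma^2)^{d/2}<1$. Then*
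$$
P^{\{a,b\}}\{\mathcal C(a)\text{ has a vertex at distance at least }t\text{ from }a\}\le Ce^{-ct},
$$
*with constants that may depend on $\sigma$, but not on $p$, $\alpha$ or $L$.*

*Proof* Consider a candidate component, with its edges divided between $S$ and $S'$. Let $w$ and $w'$ be the weights of the two matchings on its vertex set, including the thinning and ghost factors. Suppose it has $m$ vertices in $X_0$. The first matching occurs in $S$ with intensity at most $(\lambda^*)^mw$.

Replacing the second matching by the first is an injective operation. Given the data, the second therefore occurs in $S'$ with probability at most $\min(1,w'/w)\le(w'/w)^{1/2}$. So the intensity of the component is at most
$$
(\lambda^*)^m\prod_{\text{edges }(x,y)}k(y-x)^{1/2}.
$$

The square root of the Gaussian density on $\mathbb R^d$ has integral $(8\pi\sigma^2)^{d/4}$, and wrapping can only reduce this integral. We can thus choose $c>0$ so that $K=\int_{\mathbb T}e^{c|u|}k(u)^{1/2}du$ satisfies $\lambda^*K^2<1$, uniformly in $L$.

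A component reaching distance $t$ has total edge length at least $t$. We may therefore insert a factor $e^{c|y-x|}$ for each edge and a factor $e^{-ct}$ in front. Deleting $a$, and $b$ if present, leaves at most three paths. Bound any closing edge by the supremum of its factor, and integrate along each path. A path with $j$ vertices contributes at most $CK^j(\lambda^*)^{\lfloor j/2\rfloor}$, which is summable in $j$. □

### 4·2 *Dimensions one and two*

The following bound is modelled on McBryan & Spencer (1977).

LEMMA 4. *In the pure model, for $q=1,2$ and every $\sigma$,*
$$
\mathcal B_q\le Ce^{-cr/(1+\sigma)}\quad(d=1),\qquad \mathcal B_q\le Cr^{-c/(1+\sigma^2)}\quad(d=2).
$$

*Proof* Let $\phi$ have Lipschitz constant at most $1/\sigma$, and put $\Phi=\sum_{y\in Y}\phi(y)$. Conditionally on $X_0$, use the inequality
$$
\mathcal B(Q,Q')\le(E_Qe^{\Phi}\,E_{Q'}e^{-\Phi})^{1/2}.
$$
The additional points contribute at most $C\exp[-q\{\phi(b)-\phi(a)\}/2]$. A point $x\in X_0$ contributes $\{1+v(x)\}^{1/2}$, where
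$$
1+v(x)=E\cosh\{\phi(x+\eta)-\phi(x+\eta')\}
$$
and $\eta,\eta'$ are independent displacements. Since $\cosh u-1\le u^2e^{|u|}$ and $\|\phi(\cdot+z)-\phi\|_2\le|z|\,\|\nabla\phi\|_2$, we have $\int v\le C\sigma^2\|\nabla\phi\|_2^2$. Lemma 1 gives $E\prod_{x\in X_0}\{1+v(x)\}\le\exp(\lambda^*\int v)$. Hence
$$
\mathcal B_q\le C\exp\big[-\tfrac q2\{\phi(b)-\phi(a)\}+C\sigma^2\|\nabla\phi\|_2^2\big].
$$

Write $u(y)=\min(|y-a|,|b-a|)/\sigma$. For $d=1$ take $\phi=tu$, so that $\sigma^2\|\nabla\phi\|_2^2\le2t^2\sigma(r-1)$, and choose $t=c/(1+\sigma)$. For $d=2$ take $\phi=t\log(1+u)$, so that $\|\nabla\phi\|_2^2\le2\pi t^2\log r$, and choose $t=c/(1+\sigma^2)$. □

## 5. FROM MATCHINGS TO PHASES

In this section $\sigma$ exceeds a constant which may also depend on $|W|$.

### 5·1 *An integer flow inside the displacements*

Put $n=\lfloor L/\sigma\rfloor$. Divide $\mathbb T$ into $n^d$ cells of side $L/n\in[\sigma,2\sigma]$, and regard them as the vertices of the grid $\mathbb Z_n^d$. Orient the edges in the positive coordinate directions. To each edge assign $M\ge c\sigma^d$ cubes as in Lemma 1, lying in its initial cell, with all cubes disjoint. Select one point of $X_0$ in each open cube.

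On the two cells of its edge, the displacement density of a selected point is at least a constant times the uniform density. We can therefore generate its observation in two stages. With a fixed probability $\varepsilon_0=\varepsilon_0(d)>0$ the point is declared *free*, in which case it is retained and observed uniformly on the two cells. Otherwise it follows the residual law.

The numbers $N_e$ of free points on the edges are independent $\mathrm{Bin}(M,p_0\varepsilon_0)$ variables. Let $\mathcal G$ record $X_0$, the identities of the free points, and all observations that do not come from free points. Let $J_e$ count the free points observed in the terminal cell of $e$. Given $\mathcal G$, the $J_e$ are independent $\mathrm{Bin}(N_e,1/2)$ variables. The cell counts of the free observations equal a known vector plus $\partial J$, where $\partial J$ is inflow minus outflow. Given these counts, the observations are uniform in their cells.

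Let $\widetilde Q_a^{\,q}$ be defined like $Q_{a,\dots,a}$, except that the $q$ additional observations are uniform on the cell of $a$.

LEMMA 5.

1. *For $q=1,2$ we have $\mathcal B_q\ge c\,\mathcal B(\widetilde Q_a^{\,q},\widetilde Q_b^{\,q})$.*
2. *For every $a\in\mathbb T$ we have $H(Q_a,\widetilde Q_a^{\,1})\le C\sigma^{-d/2}$.*

*Proof* The first statement holds because $Q_{a,\dots,a}\ge c\,\widetilde Q_a^{\,q}$ as measures.

For the second, condition on $X_0$ and on the thinning. Let $x_1,\dots,x_m$ be the retained points of $X_0$ in the cell of $a$. Lemma 1 gives $E(1+m)^{-1}\le C\sigma^{-d}$. Suppose $m\ge1$, and put $k_i=k(\cdot-x_i)$ and $\bar k=m^{-1}\sum k_i$. Let $g$ be either $k(\cdot-a)$ or the uniform density on the cell. Then $\int g^2/k_i\le C$ and $\int k_i^2/k_j\le C$, so that $\int k_i^2/\bar k\le C$ by convexity.

Interchanging the additional observation with a uniformly chosen one of the other $m$ does not alter the unordered sample. It gives the joint density
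$$
\frac1m\sum_{i=1}^m k_i(y_0)\frac{g(y_i)}{k_i(y_i)}\prod_{j=1}^mk_j(y_j).
$$
Its $\chi^2$ divergence from $\bar k(y_0)\prod_jk_j(y_j)$ is
$$
\frac1{m^2}\sum_i\Big(\int\frac{k_i^2}{\bar k}\Big)\Big(\int\frac{g^2}{k_i}-1\Big)\le\frac Cm .
$$
The reference density does not depend on $g$. The two conditional laws thus have squared Hellinger distance at most $C/(1+m)$, and we average over the conditioning. □

### 5·2 *The dual problem*

Put $\psi_e(j)=P(J_e=j\mid\mathcal G)^{1/2}$. Given $\mathcal G$, draw independent *angles* $A_e\in[-\frac12,\frac12)$ with densities
$$
\Big|\sum_j\psi_e(j)e^{2\pi\mathrm ijt}\Big|^2 .
$$
Unconditionally the $A_e$ are independent, identically distributed and symmetric.

For a function $\theta$ on the vertices, let $\nabla\theta$ denote its increments along the edges. A *phase estimator* from $u$ to $v$ is a measurable function $U$ of the angles modulo one, with $|U|=1$, such that
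$$
U(A+\nabla\theta)=e^{2\pi\mathrm i\{\theta(v)-\theta(u)\}}U(A)\qquad\text{for all }\theta.\tag{3}
$$
It estimates the phase difference between $u$ and $v$ from noisy increments of $\theta$, and $U(A)$ is its multiplicative error.

LEMMA 6.

1. *If $U$ is a phase estimator from the cell $u$ of $a$ to the cell $v$ of $b$, then*
$$
\mathcal B(\widetilde Q_a^{\,q},\widetilde Q_b^{\,q})\ge|E\,U(A)^q|.
$$
2. *With $\delta=C\sigma^{-d}$,*
$$
EA_e^2\le\delta,\qquad P(|A_e|\ge1/8)\le\delta^{20}.\tag{4}
$$

*Proof* The first statement is an instance of the inequality of Uhlmann (1976), and we prove it directly. Condition on $\mathcal G$ and put
$$
\Psi(t)=\prod_e\sum_j\psi_e(j)e^{2\pi\mathrm ijt_e}.
$$
Let $\Psi_\nu$ be the part of this Fourier series whose frequency vectors $j$ satisfy $\partial j=\nu$. Then $\|\Psi_\nu\|_2^2=P(\partial J=\nu\mid\mathcal G)$. By (3), every frequency of $U^q$ satisfies $\partial j=\mu$, where $\mu=q(1_v-1_u)$. Therefore
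$$
|E\{U(A)^q\mid\mathcal G\}|=\Big|\sum_\nu\langle\Psi_{\nu+\mu},U^q\Psi_\nu\rangle\Big|\le\sum_\nu\|\Psi_{\nu+\mu}\|_2\|\Psi_\nu\|_2 .
$$
The right side is the conditional affinity between the laws of $\partial J+q1_u$ and $\partial J+q1_v$. Under both hypotheses the data are generated from this vector and $\mathcal G$ by the same kernel. Taking expectations proves the first statement.

For the second, fix $N_e=N$ and let $\Delta$ be the difference operator. Parseval's identity and $|e^{2\pi\mathrm it}-1|\ge4|t|$ give $E(A_e^{2l}\mid N)\le\|\Delta^l\psi_e\|_2^2$. Interpolate $\log\psi_e$ by the gamma function. On $[N/8,7N/8]$ its first derivative is $O\{(1+|x-N/2|)/N\}$, and its derivative of order $i\ge2$ is $O(N^{1-i})$. For large $N$ and $x\in[N/4,3N/4]$ it follows that
$$
|\Delta^l\psi_e(x)|\le C_lN^{-l/2}\big(1+N^{-1/2}|x-N/2|\big)^l\psi_e(x).
$$
The remaining $x$ contribute an exponentially small amount. Hence $E(A_e^{2l}\mid N)\le C_l(1+N)^{-l}$, and so $EA_e^{2l}\le C_l\sigma^{-dl}$. Take $l=1$ and $l=21$. □

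## 6. ESTIMATING THE PHASES

This section uses only the following: $n\ge100$, and the angles are independent with a common symmetric density satisfying (4) for a sufficiently small $\delta$.

### 6·1 *Three or more dimensions*

We average over unpredictable paths (Benjamini et al., 1998), as in Abbe et al. (2018). The paths are a variant of those of Häggström & Mossel (1998).

LEMMA 7. *If $d\ge3$, then between any two vertices there is a phase estimator with $E|U-1|^2\le C\delta$.*

*Proof* Estimators can be multiplied along a chain of vertices, and $|UU'-1|\le|U-1|+|U'-1|$. For neighbours we use $e^{\pm2\pi\mathrm iA_e}$. By symmetry it remains to join $0$ to $(2l,0,\dots,0)$, where $2l\le n/2$.

Let the $\xi_{j,m}$ be independent and uniform on $[-1,1]$. Put $G_0=0$ and
$$
G_t-G_{t-1}=(1-2^{-1/4})\sum_{j\ge0}2^{-j/4}\xi_{j,\lceil t/2^j\rceil}\qquad(1\le t\le l),
$$
and extend by $G_{2l-t}=G_t$. Let $G'$ be an independent copy. Join the successive points $(t,\lfloor G_t\rfloor,\lfloor G'_t\rfloor,0,\dots,0)$ by changing the coordinates in order. This gives a self-avoiding path $\gamma$.

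Any time interval $(t,t+s]$ within $[0,l]$ contains a complete dyadic block of length at least $s/4$. Its variable $\xi$ has not been used by time $t$. Given the variables used so far, $G_{t+s}$ therefore has density at most $Cs^{-3/4}$.

Take two independent paths. Let $I$ count the times in $[1,l]$ at which their values of $G$, and also of $G'$, differ by at most $3$. Given the past at time $t$, time $t+s$ is counted with probability at most $Cs^{-3/2}$. Summing successively gives $E\binom Im\le C^m$, and hence $E(1+x)^I\le1+Cx$ for small $x>0$. The two paths share at most $6I+6$ edges.

Put $\beta=E\cos2\pi A_e\ge1-C\delta$, and average over the path:
$$
V=E_\gamma\big\{\beta^{-|\gamma|}e^{2\pi\mathrm i\langle\gamma,A\rangle}\big\}.
$$
Then $V$ transforms as in (3), $EV=1$, and $E|V|^2\le E\beta^{-12I-12}\le1+C\delta$. Take $U=V/|V|$, using a fixed path when $V=0$. We have $|U-1|\le2|V-1|$. □

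### 6·2 *Unwrapping the circulation in the plane*

In the plane we would like to use $\exp(2\pi\mathrm i\langle\bar\gamma,A\rangle)$, where $\bar\gamma$ is a real unit flow of small energy. This is not a function of the angles modulo one. To evaluate it we need the circulation of $A$ around each face as a real number, whereas the data give it only modulo one. We now recover the circulation up to errors that cancel locally. The removal of neutral clusters on growing scales resembles the decoder of Bravyi & Haah (2013).

We work on $\mathbb Z^2$ with the maximum norm. For an edge function $m$, let $\operatorname{curl}m$ be its circulation around the faces. For a face function $\chi$, define its differences across edges by $\langle\nabla^\perp\chi,m\rangle=\langle\chi,\operatorname{curl}m\rangle$. Put $F=\operatorname{curl}A$, and let $F_0$ be its representative modulo one in $(-\frac12,\frac12)$. Set
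$$
w_0=F_0-F,\qquad m_0=0,\qquad \ell_0=1/\delta,\qquad \ell_{j+1}=\ell_j^{6/5}.
$$

LEMMA 8. *There are face functions $F_j$, integer face functions $w_j$ and integer edge functions $m_j$, for $j\ge0$, with the following properties.*

1. *$F_j=\operatorname{curl}(A+m_1+\dots+m_j)+w_j$.*
2. *Each value of $F_j$, $w_j$ and $m_j$ is an odd function of the angles within distance $\ell_j$. The value of $F_j$ depends on them only through their circulations modulo one.*
3. *For every ball $B$ of radius $\ell_j$,*
$$
P(w_j\not\equiv0\text{ on }B)\le\ell_j^{-10},\qquad P(m_j\not\equiv0\text{ on }B)\le\ell_j^{-6},
$$
$$
E\exp\Big\{\ell_j^{-0.01}\Big(\sum_B|w_j|+\ell_j^{-1}\sum_B|m_j|\Big)\Big\}\le2 .
$$

*Proof* We have $|w_0|\le2$, and $w_0$ vanishes at a face unless one of its edges has $|A_e|\ge1/8$. So (4) gives the case $j=0$. Suppose the properties hold up to level $j$, and write $\ell=\ell_j$ and $\ell'=\ell_{j+1}$. All scales are large because $\delta$ is small.

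*Step 1: consequences of the induction hypothesis.* For $i\le j$, partition the plane into squares $B$ of side $\lfloor\ell_i\rfloor$. They fall into 16 families, within each of which the variables of level $i$ on different squares are independent. For a finitely supported edge function $g$, let $g_B=\max_B|g|$. We claim that
$$
E\langle g,m_i\rangle^2\le C\sum_Bg_B^2,\qquad
Ee^{\langle g,m_i\rangle}\le\exp\Big(C\sum_Bg_B^2\Big),\tag{5}
$$
the second bound provided that $\max|g|\le\ell_i^{-1.01}/64$.

The contribution of $B$ is symmetric. Its modulus is at most $g_B\ell_i^{1.01}V$, where $Ee^V\le2$ and $P(V\ne0)\le\ell_i^{-6}$. Cauchy–Schwarz gives $E(V^2e^{V/4})\le C\ell_i^{-3}$. Both bounds now follow from independence within families, Hölder's inequality across them, and $\cosh x\le1+x^2e^{|x|}$.

Similarly, a ball $B^*$ of radius $3\ell'$ meets at most $C\ell^{0.4}$ squares of level $j$. On each of them, $E\exp(\frac12\ell^{-0.01}\sum|w_j|)\le1+2\ell^{-5}$. Hence
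$$
E\exp\Big(\tfrac1{32}\ell^{-0.01}\sum_{B^*}|w_j|\Big)\le2 .\tag{6}
$$

*Step 2: a test statistic.* Let $\rho=\ell'/20$ and
$$
\chi(z)=\min\Big\{1,\frac{\log_+(\rho/|z|)}{\log(\rho/\ell^{1.1})}\Big\}.
$$
The differences of $\chi$ at distance $t$ from the origin are at most $C/\{(t+\ell^{1.1})\log\ell\}$. Put
$$
T(z)=\langle\chi(\cdot-z),F_j\rangle=\langle\chi(\cdot-z),w_j\rangle+\zeta(z),
$$
where $\zeta(z)=\langle\nabla^\perp\chi(\cdot-z),A+m_1+\dots+m_j\rangle$.

Apply (5) with $g=\ell_i^{1/20}(\log\ell)\nabla^\perp\chi(\cdot-z)$. Here $\max|g|\le C\ell_i^{-1.05}$ and $\sum g_B^2\le C\ell_i^{-1.9}\log\ell$. So the term of $\zeta(z)$ involving $m_i$ exceeds $\ell_i^{-1/40}$ in modulus with probability at most $\ell^{-30}$.

For the term involving $A$, take $g=1000(\log\ell)\nabla^\perp\chi(\cdot-z)$. By (4), $Ee^{\langle g,A\rangle}\le\exp(C\delta\log\ell)$. This term therefore exceeds $1/20$ in modulus with probability at most $\ell^{-30}$. Since $\sum_i\ell_i^{-1/40}\le1/20$,
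$$
P\{|\zeta(z)|>1/10\}\le\ell^{-29}.\tag{7}
$$

*Step 3: the correction.* Call $z$ a *peak* if $|T(z)|>1/2$ and $z$ maximizes $|T|$ within distance $3\rho$, ties being broken lexicographically. At a peak let $\kappa(z)$ be the integer nearest to $T(z)$, with halves rounded towards zero, provided its modulus is at most $\ell^{0.011}$. Otherwise let $\kappa(z)=0$. Define $F_{j+1}=F_j-\kappa$.

Divide the support of $w_j-\kappa$ into clusters by linking faces at distance at most $3\rho$. Consider a cluster of diameter at most $3\rho$ on which $w_j-\kappa$ sums to zero. Route the value at each of its faces to its first face, along a dual path that runs horizontally and then vertically. This writes the restriction of $w_j-\kappa$ to the cluster as the curl of an integer edge function. Let $m_{j+1}$ be the sum of these functions. Let $w_{j+1}$ be the restriction of $w_j-\kappa$ to all other clusters.

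Property 1 is immediate. The construction commutes with a change of sign and has range at most $13\rho+\ell+2\le\ell'$. This gives property 2.

*Step 4: the new estimates.* Let $B$ have radius $\ell'$, and let $B^*$ be the concentric ball of radius $3\ell'$. Consider the following events:

(i) $|\zeta|\le1/10$ on $B^*$;

(ii) $\sum_{B^*}|w_j|\le\ell^{0.011}$;

(iii) the support of $w_j$ in $B^*$ has diameter at most $10\ell$.

By (7), (6) and independence of distant squares, the probability that one of them fails is at most
$$
C\ell^{2.4-29}+2\exp(-\ell^{0.001}/32)+C\ell^{0.8-20}\le(\ell')^{-10}.
$$

Suppose all three hold. If $w_j$ vanishes on $B^*$, then $w_j-\kappa$ vanishes within distance $8\rho$ of $B$. Otherwise let $z_0$ be a point of its support in $B^*$, and let $Q=\sum_{B^*}w_j$. For $z$ within distance $20\rho$ of $B$,
$$
|T(z)-Q\chi(z_0-z)|\le\tfrac1{10}+C\ell^{0.011}\,\ell\,\ell^{-1.1}\le\tfrac15 .
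$$
In this region, then, $|T|>1/2$ only within distance $\rho$ of $z_0$. If $z_0$ is farther than $10\rho$ from $B$, again $w_j-\kappa$ vanishes within distance $8\rho$ of $B$.

Now let $z_0$ be within distance $10\rho$ of $B$. If $Q=0$, the region has no peak. If $Q\neq0$, it has exactly one. There $T$ has the sign of $Q$ and $\big||T|-|Q|\big|\le1/5$, so $\kappa=Q$. In both cases the support of $w_j-\kappa$ in the region is empty, or is a single cluster of diameter at most $2\rho$ with sum zero.

Thus (i)–(iii) imply that $w_{j+1}$ vanishes on $B$, which proves the first estimate. Next, $m_{j+1}$ vanishes on $B$ if (i) holds and $w_j$ vanishes on $B^*$. This fails with probability at most $C\ell^{-9.6}\le(\ell')^{-6}$.

Finally, $B^*$ contains a bounded number of peaks, and each routing path has length at most $6\rho$. Hence
$$
\sum_B|w_{j+1}|+\frac1{\ell'}\sum_B|m_{j+1}|\le2\sum_{B^*}|w_j|+C\ell^{0.011}.
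$$
Since $(\ell')^{0.01}=\ell^{0.012}$, the last estimate follows from (6) and Jensen's inequality. □

### 6·3 *The planar estimator*

LEMMA 9. *If $d=2$, then between any two vertices at distance $D$ in the maximum norm there is a phase estimator with*
$$
E\,U^q\ge(2+D)^{-C\delta}\qquad(q=1,2).
$$

*Proof* Assume $D\ge1$, and lift the vertices to $u,v\in\mathbb Z^2$ at distance $D\le n/2$. Let $h(x)$ be the distance of an edge or face $x$ from $\{u,v\}$.

Choose a uniform point on the perpendicular bisector of $[u,v]$, within distance $D/20$ of the midpoint. Approximate the broken line from $u$ through this point to $v$ by a lattice path. Let $\gamma$ be one such path and $\bar\gamma$ their average, both regarded as flows. Then $|\bar\gamma(e)|\le C/\{1+h(e)\}$. Both flows lie in the rectangle $\Omega$ obtained by enlarging the bounding box of $u,v$ by $D/10+2$. Their difference is divergence free, so $\bar\gamma-\gamma=\nabla^\perp g$ for a face function $g$ supported in $\Omega$.

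Let $V_0$ be the set of all faces, and $V_j=\{z:h(z)\ge10\ell_j\}$ for $j\ge1$. Put $\widehat F=F_j$ on $V_j\setminus V_{j+1}$, and define
$$
U=\exp\big[2\pi\mathrm i\{\langle\gamma,A\rangle+\langle g,\widehat F\rangle\}\big].
$$
This satisfies (3) by property 2 of Lemma 8. It involves only a square of side at most $1.42D+10<n$, and so it is defined on the torus.

By property 1, the expression in braces equals
$$
\langle\bar\gamma,A\rangle+\sum_{j\ge1}\langle\nabla^\perp(g1_{V_j}),m_j\rangle+\sum_{j\ge0}\langle g1_{V_j\setminus V_{j+1}},w_j\rangle .\tag{8}
$$
On edges with both faces in $V_j$, replace $\nabla^\perp(g1_{V_j})$ by $\bar\gamma$. This changes (8) by an integer.

A term of (8) located at $x$ depends on the angles within distance $h(x)/10+1$ of $x$. Let $\Theta_t$ collect the terms with $4^t\le h(x)+10<4^{t+1}$. There are at most $C\log(2+D)$ such sums. Each is odd in $A$, and sums with non-adjacent indices depend on disjoint sets of angles.

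The terms of $\Theta_t$ with coefficient $\bar\gamma$ have coefficients $O(4^{-t})$ on a region of area $O(4^{2t})$, and involve only levels with $\ell_j\le4^t$. By (4) and (5), their sum has $L^2$ norm at most
$$
C\delta^{1/2}+C\sum_j\ell_j^{-1}\le C\delta^{1/2}.
$$
The other terms vanish unless some $m_j$ is non-zero on the boundary of $V_j$, or some $w_j$ is non-zero outside $V_{j+1}$. This has probability at most $C\sum_j(\ell_j^{-6}+\ell_j^{0.4-10})\le\delta$.

Thus $\omega_t=e^{2\pi\mathrm iq\Theta_t}-1$ satisfies $E|\omega_t|^2\le\eta^2$, where $\eta^2=C\delta$. By symmetry, $E\omega_t=-\frac12E|\omega_t|^2$.

We finish with a factorization for one-dependent sequences, as in Heinrich (1982). Put $\Pi_t=E\prod_{s\le t}(1+\omega_s)$, which is real, and $\Pi_0=\Pi_{-1}=1$. Expand the product and separate the maximal run of indices ending at $t$:
$$
\Pi_t=\Pi_{t-1}+\sum_{l=1}^tE(\omega_t\cdots\omega_{t-l+1})\,\Pi_{t-l-1}.
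$$
The coefficient with $l=1$ has modulus at most $\eta^2$. For $l\ge2$ the modulus is at most $\eta^l$, by Cauchy–Schwarz applied to the even and odd indices. If $\Pi_s\ge\Pi_{s-1}/2$ for $s<t$, then
$$
|\Pi_t-\Pi_{t-1}|\le\Big\{2\eta^2+\sum_{l\ge2}(2\eta)^l\Big\}\Pi_{t-1}.
$$
By induction, $\Pi_t\ge(1-C\delta)\Pi_{t-1}$ for all $t$. The lemma follows. □

## 7. RESULTS AND DISCUSSION

### 7·1 *The phase transition*

We first collect the lower bounds. They hold for all $p\ge1/2$ and $\alpha\le1$, once $\sigma$ exceeds a constant depending on $d$, on $|W|$ and on the constants in (1).

In the plane, Lemmas 5, 6 and 9 give
$$
\mathcal B_q\ge c\,r^{-C/\sigma^2}\qquad(q=1,2).\tag{9}
$$
For $d\ge3$, Lemmas 6 and 7 give
$$
H(\widetilde Q^{\,1}_a,\widetilde Q^{\,1}_b)^2\le\tfrac12E|U-1|^2\le C\sigma^{-d}.
$$
Apply Lemma 5 and change one entry of a list at a time. For any two lists of length $q$ we obtain
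$$
H(Q_{\mathbf a},Q_{\mathbf b})\le Cq\,\sigma^{-d/2}.\tag{10}
$$

Fix a prior for each $L$, with the same constants in (1). Say that the cycles are *short* at $\sigma$ if $\tau(a,b)\le Ke^{-\kappa|a-b|}$ for all $L,a,b$, with some $K,\kappa>0$.

THEOREM 1. *Consider the pure model with priors satisfying (1). There is a constant $\sigma_0$, depending only on $d,\lambda_*,\lambda^*,R$, such that the following hold for all $L\ge100\sigma$.*

1. *There is a critical value $\sigma_c$ such that the cycles are short for $\sigma<\sigma_c$ and not short for $\sigma>\sigma_c$. If $d=1$, then $\sigma_c=\infty$. If $d\ge2$, then*
$$
(8\pi)^{-1/2}(\lambda^*)^{-1/d}\le\sigma_c\le\sigma_0 .
$$
2. *If $d=2$ and $\sigma\ge\sigma_0$, then*
$$
c\,r^{-C/\sigma^2}\le\tau(a,b)\le C\,r^{-c/\sigma^2}.
$$
3. *If $d\ge3$ and $\sigma\ge\sigma_0$, then*
$$
\tfrac12-C\sigma^{-d}\le\tau(a,b)\le\tfrac12 .
$$

*Proof* Statements 2 and 3 follow from Lemma 2, together with Lemma 4, (9) and (10).

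By Lemma 2, the cycles are short exactly when $\mathcal B_2$ decays exponentially. Increasing $\sigma$ amounts to displacing every observation once more, so $\mathcal B_2$ is non-decreasing in $\sigma$. Tori of bounded size do not affect exponential decay. This proves the existence of $\sigma_c$. Its bounds follow from Lemmas 3 and 4 and from statements 2 and 3. □

For $d\ge3$ we can say more about the sizes of the cycles. Under the unconditioned model let $N=|X|$, and let $N_1\ge N_2\ge\cdots$ be the numbers of true points on the cycles. Let the $\varepsilon_i$ be independent fair signs.

THEOREM 2. *Consider the pure model with $d\ge3$ and priors satisfying (1). As $\sigma\to\infty$, uniformly in $L\ge100\sigma$, the law of $\sum_i\varepsilon_iN_i/N$ converges to the arcsine law on $[-1,1]$. In particular, for each $\eta>0$, all sufficiently large $\sigma$ and all $L\ge100\sigma$,*
$$
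P(N_1\ge\eta N)\ge1-3\eta^{1/2}.
$$

*Proof* The odd moments vanish. The moment of order $2l$ is the probability that $2l$ independent uniform choices from $X$ meet every cycle evenly. By Lemma 1, $N\ge cL^d$ with probability tending to one, so repeated choices may be neglected.

Under $P^W$ the data have law $Q_W$. By (10), every ratio $Z(I,I)/Z(W)$ tends to one in probability, uniformly in $W$ and $L$. The conditional probability (2) is bounded, so it converges in mean to $4^{-l}\binom{2l}l$, uniformly. On the event $N\ge cL^d$, the mean error for uniformly chosen $W$ is at most $(\lambda^*/c)^{2l}$ times the largest mean error under $P^W$, again by Lemma 1. The limits are the moments of the arcsine law.

If $N_1<\eta N$, the signed sum has conditional variance at most $\eta$. It then lies in $[-2\eta^{1/2},2\eta^{1/2}]$ with conditional probability at least $3/4$. The arcsine law gives this interval mass at most $2\eta^{1/2}$, and $8/3<3$. □

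### 7·2 *Thinning and ghost points*

Let $\vartheta(a,b)$ be the $P^{\{a,b\}}$-probability that $\mathcal C(a)$ has a vertex at distance at least $|a-b|$ from $a$. Put $\epsilon=1-p+\alpha$.

THEOREM 3. *Let the prior satisfy (1), and let $p\ge1/2$, $\alpha\le1$ and $L\ge100\sigma$.*

1. *If $\lambda^*(8\pi\sigma^2)^{d/2}<1$, then $\vartheta(a,b)$ decays exponentially in $|a-b|$, uniformly in $p$, $\alpha$ and $L$.*
2. *If $\sigma\ge\sigma_0$, then*
$$
\vartheta(a,b)\ge
\begin{cases}
c\,r^{-C/\sigma^2}-C\epsilon(\sigma r)^2,&d=2,\\
c-C\epsilon(\sigma r)^d,&d\ge3 .
\end{cases}
$$

*Proof* The first statement is Lemma 3. For the second, apply part 3 of Lemma 2 with (9) or (10). Suppose its event occurs but $\mathcal C(a)$ does not reach distance $|a-b|$. Then $\mathcal C(a)$ is a path inside the ball of that radius, and its endpoint is unmatched in $S$ or in $S'$.

The triples $(X,Y,S)$ and $(X,Y,S')$ have the same law. If the ball has volume $v$, the expected number of such unmatched vertices in it is therefore at most
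$$
2\{(1-p)(2+\lambda^*v)+\alpha v\}\le C\epsilon(\sigma r)^d. \qquad\square
$$

### 7·3 *Discussion*

The affinity bounds have a direct statistical meaning. Suppose that exactly one of two known trees $a$ and $b$ has been missed, and we must decide which. The smallest average error probability lies between $\frac12\{1-(1-\mathcal B_1^2)^{1/2}\}$ and $\frac12\mathcal B_1$. For large $\sigma$ in the plane, it is at least $c\,r^{-C/\sigma^2}$ by (9). For large $\sigma$ and $d\ge3$, it is at least $\frac12-C\sigma^{-d/2}$ by (10). These bounds hold even if every other tree is detected and there are no ghost points.

The results also bear on simulation. Disagreement percolation controls the influence of a boundary on a random matching through the probability of a long alternating path between two independent samples (van den Berg, 1999). Theorem 3 shows that for $d\ge2$ and large $\sigma$, this probability has no exponential bound which is uniform in the thinning and ghost rates. We do not claim a lower bound on the running time of any sampler.

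Several questions remain. The constant $\sigma_0$ is far too large to say on which side of the transition a given data set lies. We have not shown that algebraic decay, or long-range order, begins exactly at $\sigma_c$. Finally, the limit in Theorem 2 agrees with that for a uniform random permutation. This suggests Poisson–Dirichlet cycle lengths, but does not prove it.

## REFERENCES

ABBE, E., MASSOULIÉ, L., MONTANARI, A., SLY, A. & SRIVASTAVA, N. (2018). Group synchronization on grids. *Math. Statist. Learn.* **1**, 227–256.

BENJAMINI, I., PEMANTLE, R. & PERES, Y. (1998). Unpredictable paths and percolation. *Ann. Probab.* **26**, 1198–1211.

BRAVYI, S. & HAAH, J. (2013). Quantum self-correction in the 3D cubic code model. *Phys. Rev. Lett.* **111**, 200501.

CHERTKOV, M., KROC, L., KRZAKALA, F., VERGASSOLA, M. & ZDEBOROVÁ, L. (2010). Inference in particle tracking experiments by passing messages between images. *Proc. Nat. Acad. Sci.* **107**, 7663–7668.

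DING, J., WU, Y., XU, J. & YANG, D. (2023). The planted matching problem: sharp threshold and infinite-order phase transition. *Probab. Theory Related Fields* **187**, 1–71.

FAN, Z., WEE, T. L. H. & YANG, K. Y. (2026). Bayesian inference of planted matchings: local posterior approximation and infinite-volume limit. arXiv:2603.08542.

FRÖHLICH, J. & SPENCER, T. (1981). The Kosterlitz–Thouless transition in two-dimensional abelian spin systems and the Coulomb gas. *Comm. Math. Phys.* **81**, 527–602.

GARBAN, C. & SPENCER, T. (2022). Continuous symmetry breaking along the Nishimori line. *J. Math. Phys.* **63**, 093302.

HÄGGSTRÖM, O. & MOSSEL, E. (1998). Nearest-neighbor walks with low predictability profile and percolation in $2+\epsilon$ dimensions. *Ann. Probab.* **26**, 1212–1231.

HEILMANN, O. J. & LIEB, E. H. (1972). Theory of monomer-dimer systems. *Comm. Math. Phys.* **25**, 190–232.

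HEINRICH, L. (1982). A method for the derivation of limit theorems for sums of $m$-dependent random variables. *Z. Wahrsch. Verw. Gebiete* **60**, 501–515.

KUNISKY, D. & NILES-WEED, J. (2022). Strong recovery of geometric planted matchings. In *Proc. ACM-SIAM Symposium on Discrete Algorithms*, pages 834–876.

LUND, J. & RUDEMO, M. (2000). Models for point processes observed with noise. *Biometrika* **87**, 235–249.

LUND, J. & THÖNNES, E. (2000). Perfect simulation of point processes given noisy observations. Preprint.

MCBRYAN, O. A. & SPENCER, T. (1977). On the decay of correlations in $SO(n)$-symmetric ferromagnets. *Comm. Math. Phys.* **53**, 299–302.

MOHARRAMI, M., MOORE, C. & XU, J. (2021). The planted matching problem: phase transitions and exact results. *Ann. Appl. Probab.* **31**, 2663–2720.

PERES, Y. & SLY, A. (2014). Rigidity and tolerance for perturbed lattices. arXiv:1409.4490.

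QUITMANN, A. & TAGGI, L. (2023). Macroscopic loops in the Bose gas, spin $O(N)$ and related models. *Comm. Math. Phys.* **400**, 2081–2136.

UHLMANN, A. (1976). The "transition probability" in the state space of a $*$-algebra. *Rep. Math. Phys.* **9**, 273–279.

VAN DEN BERG, J. (1999). On the absence of phase transition in the monomer-dimer model. In *Perplexing Problems in Probability*, pages 185–195. Birkhäuser, Boston.

VAN LINT, J. H. (1981). Notes on Egoritsjev's proof of the van der Waerden conjecture. *Linear Algebra Appl.* **39**, 1–8.
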